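# Testing Against Independence with an Eavesdropper and a Secret Key: Rényi Equivocations and Both Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor, Alice, describes a finite-alphabet memoryless source over a rate-limited noiseless link to a decision center, Bob, who tests against independence. An eavesdropper, Eve, reads the message and has memoryless side information. Faour, Hamad, Sarkiss, and Wigger found the optimal type-II error exponent when the type-I error probability is at most $\epsilon$ and Eve's Shannon equivocation is constrained under both hypotheses. We let Alice and Bob share a key of arbitrary rate, and we constrain Eve's Rényi equivocations of finitely many orders $s\in(0,\infty]$ simultaneously. We give a single-letter characterization for every $\epsilon\in[0,1)$, and a second one for the case where both error probabilities must decay exponentially. The earlier theorem is the keyless case $s=1$ of the first characterization, and $s=1$ is the only order whose constraint depends on $\epsilon$. With two exponents, an optimal encoder may have to choose at random between two quantizers. For $s<1$ it may also need a quantizer that is used with exponentially small probability.

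## I. Introduction

A sensor in an alert system must reveal enough about its measurements for a remote center to detect an event, while keeping them hidden from anyone who taps the link. Two features of such systems motivate this paper. False alarms may be as costly as missed detections, so that both should be exponentially rare. Also, a large average uncertainty at the eavesdropper does not prevent her from guessing the data correctly with substantial probability.

We consider *testing against independence*. Alice and Bob observe i.i.d. sequences $X^n$ and $Y^n$ with joint law $P_{XY}$ under $\mathcal H_0$ and $P_XP_Y$ under $\mathcal H_1$, and Alice sends Bob a message of rate $R$. Ahlswede and Csiszár [2] determined the best type-II exponent and showed that it does not depend on the permitted type-I error probability $\epsilon$.

An external eavesdropper was introduced in [3], [4], and privacy constraints were studied in [5], [6]. The closest work is that of Faour, Hamad, Sarkiss, and Wigger [1]. They characterized the trade-off between the rate, the type-II exponent, and Eve's Shannon equivocations under both hypotheses. Their region grows with $\epsilon$ because Alice can stay silent with probability $\epsilon$. A failure of the strong converse under privacy constraints had been observed in [5].

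Without secrecy constraints, the trade-off between the two error exponents was studied by Han and Kobayashi [7] and by Weinberger and Kochman [8]. Exact exponents were recently found for the related problems of information bottleneck source coding [9] and testing against dependence [10]. Keys and guessing eavesdroppers are classical in source coding [11]–[13].

We extend the theorem of [1] in three ways at once. We allow a shared key, we constrain Rényi equivocations of any finite set of orders, and we treat exponentially small type-I error probabilities as well as fixed ones. Theorem 1 covers fixed $\epsilon$ and contains the result of [1]. Theorem 2 covers two exponents. Examples 2 and 3 show that its region cannot be described by one quantizer per source type.

Our scheme builds on the type-based test of [7], the random silence of [1], and the familiar use of a public layer with an encrypted refinement, as in [13]. The converse labels each source symbol by its quantized posterior given the past. This idea comes from the inherently typical subset lemma of Ahlswede, Yang, and Zhang [14], which Kang and Liu [15] applied to error exponents. We use two nested labels, one for Eve and one for Bob, and repeat the construction until only a super-exponentially small probability remains. One decomposition of the encoder then controls both rates, both errors, and all equivocations.

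*Notation:* Alphabets are finite, logarithms are to base 2, and $h_{\mathrm b}$ is the binary entropy function. For a pmf $\sigma$ and a channel $W$, the joint pmf is $\sigma W$. A type is *typical* if each entry is within $n^{-1/3}$ of $P_X$. We freely use the following standard facts [16, Ch. 2]. There are polynomially many joint types. Given a sequence of type $\sigma$, the class of conditional type $W$ has at most $2^{nH(W|\sigma)}$ elements and has probability at most $2^{-nD(W\|W'|\sigma)}$ under a memoryless channel $W'$. Both bounds are tight up to polynomial factors.

## II. Problem Setup and Main Results

Alice, Bob, and Eve observe $X^n$, $Y^n$, and $Z^n$, where

$$
\mathcal H_0:\ (X^n,Y^n,Z^n)\sim P_{XYZ}^{\otimes n},\qquad
\mathcal H_1:\ (X^n,Y^n,Z^n)\sim Q_{XYZ}^{\otimes n}.
$$

Here $Q_{XY}=P_XP_Y$ and $Q_{Z|XY}$ is arbitrary. Without loss of generality $P_X$ and $P_Y$ have full support. Eve's channels are $\Gamma_0=P_{Z|X}$ and $\Gamma_1=Q_{Z|X}$.

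Alice and Bob share a key $K$ that is uniform on $\mathcal K_n$ and independent of the sources. Alice sends $M=f_n(X^n,K)\in\mathcal M_n$, where $f_n$ may use private randomness. Bob decides $\hat{\mathcal H}=g_n(M,K,Y^n)$, and Eve sees $(M,Z^n)$. The error probabilities are

$$
\alpha_n=\Pr[\hat{\mathcal H}=\mathcal H_1\mid\mathcal H_0],\qquad
\beta_n=\Pr[\hat{\mathcal H}=\mathcal H_0\mid\mathcal H_1].
$$

For $s\ne1$ put $\kappa_s=s/(s-1)$, with $\kappa_\infty=1$. Note that $\kappa_s<0$ for $s<1$. Arimoto's conditional Rényi entropy is

$$
H_s(A|B)=-\kappa_s\log\sum_b\|P_{AB}(\cdot,b)\|_s , \tag{1}
$$

and $H_1$ is the Shannon conditional entropy. It is additive over independent pairs and does not increase under further conditioning [17]. The probability that Eve's best single guess is correct is $2^{-H_\infty}$, and the order $1/(1+\rho)$ determines the exponent of the $\rho$-th moment of her number of guesses [18].

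Fix a finite set $\mathcal S\subset(0,\infty]$ of orders and thresholds $\boldsymbol\Delta=(\Delta_{j,s})_{j\in\{0,1\},\,s\in\mathcal S}$. All rates, exponents, and thresholds are finite and nonnegative.

**Definition 1.** Consider sequences of codes satisfying

$$
\varlimsup\tfrac1n\log|\mathcal M_n|\le R,\qquad
\varlimsup\tfrac1n\log|\mathcal K_n|\le R_K,\qquad
\varliminf-\tfrac1n\log\beta_n\ge\theta_1,
$$

$$
\varliminf\tfrac1nH_s(X^n|M,Z^n,\mathcal H_j)\ge\Delta_{j,s},\qquad j\in\{0,1\},\ s\in\mathcal S .
$$

The tuple $(R,R_K,\theta_1,\boldsymbol\Delta)$ is *$\epsilon$-achievable* if some such sequence has $\varlimsup\alpha_n\le\epsilon$. The tuple $(R,R_K,\theta_0,\theta_1,\boldsymbol\Delta)$ is *achievable* if some such sequence has $\varliminf-\frac1n\log\alpha_n\ge\theta_0$.

A *quantizer* is a joint pmf $\sigma$ of $(U,X)$, where $U=(V,V')$. The layer $V$ will be public and $V'$ will be encrypted. Write $D_\sigma=D(\sigma_X\|P_X)$, and let $I_\sigma(U;Y)$ refer to $\sigma P_{Y|X}$. Define $e_{j,1}(\sigma)=H_{\sigma\Gamma_j}(X|VZ)$ and, for $s\neq1$,

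$$
e_{j,s}(\sigma)=\kappa_s\min_G\Big\{D_\sigma+D(G\|\Gamma_j|\sigma)+\frac{H_{\sigma G}(X|VZ)}{\kappa_s}\Big\}. \tag{2}
$$

The minimum is over channels $G(z|v,x)$ that vanish where $\Gamma_j(z|x)$ does. Let $H_{j,s}$ denote $H_s(X|Z)$ under $P_X\Gamma_j$.

**Theorem 1.** *For $\epsilon\in[0,1)$, the tuple $(R,R_K,\theta_1,\boldsymbol\Delta)$ is $\epsilon$-achievable if and only if some quantizer $\sigma$ with $\sigma_X=P_X$ satisfies*

$$
R\ge I_\sigma(U;X),\qquad R_K\ge I_\sigma(U;X|V),\qquad\theta_1\le I_\sigma(U;Y),
$$

*and, for all $j\in\{0,1\}$ and $s\in\mathcal S$,*

$$
\Delta_{j,s}\le
\begin{cases}
H_{j,s}, & s<1,\\
(1-\epsilon)\,e_{j,1}(\sigma)+\epsilon H_{j,1}, & s=1,\\
\min\{e_{j,s}(\sigma),\,H_{j,s}\}, & s>1 .
\end{cases}
$$

**Remark 1.** If $R_K=0$, then $V'$ can be dropped and our scheme uses no key. Taking also $\mathcal S=\{1\}$ gives [1, Theorem 1]. The exact message-set size $\lceil2^{nR}\rceil$, $R>0$, used there is met by leaving $o(n)$ samples uncoded. If $1\notin\mathcal S$, the region does not depend on $\epsilon$, so the strong converse holds.

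For two exponents, consider channels $W(y|u,x)$ that vanish where $P_{Y|X}(y|x)$ does, and put

$$
d_0(\sigma,W)=D_\sigma+D(W\|P_{Y|X}|\sigma),\qquad
d_1(\sigma,W)=D_\sigma+D\big((\sigma W)_{UY}\,\|\,\sigma_UP_Y\big),
$$

$$
\psi(\sigma)=\min_W\max\{d_0(\sigma,W)-\theta_0,\ d_1(\sigma,W)-\theta_1\}. \tag{3}
$$

The *cost* of a quantizer is

$$
C(\sigma)=\max\Big\{0,\ I_\sigma(U;X)-R,\ -\psi(\sigma),\ \max_{j,\ s\in\mathcal S,\ s>1}\frac{\Delta_{j,s}-e_{j,s}(\sigma)}{\kappa_s}\Big\}, \tag{4}
$$

where the last entry is omitted if $\mathcal S$ has no order above 1. The proofs show that $2^{-nC(\sigma)}$ is, to exponential order, the largest probability with which Alice can afford to use $\sigma$ on a sequence of type $\sigma_X$. Let $\mathcal Q$ be the set of quantizers with $I_\sigma(U;X|V)\le R_K$.

**Theorem 2.** *The tuple $(R,R_K,\theta_0,\theta_1,\boldsymbol\Delta)$ is achievable if and only if the following three conditions hold.*

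*(a) For every pmf $\pi$ on $\mathcal X$ there is $\sigma\in\mathcal Q$ with $\sigma_X=\pi$ and $C(\sigma)=0$.*

*(b) If $1\in\mathcal S$, there are $\omega\in[0,1]$ and $\sigma',\sigma''\in\mathcal Q$, both with $X$-marginal $P_X$ and cost zero, such that*

$$
\Delta_{j,1}\le\omega\,e_{j,1}(\sigma')+(1-\omega)\,e_{j,1}(\sigma''),\qquad j\in\{0,1\}.
$$

*(c) For $j\in\{0,1\}$ and every $s\in\mathcal S$ with $s<1$,*

$$
\Delta_{j,s}\le\max_{\sigma\in\mathcal Q}\Big\{e_{j,s}(\sigma)-\frac{s}{1-s}\,C(\sigma)\Big\}.
$$

*In both theorems, $V$ and $V'$ need at most $|\mathcal X|+2|\mathcal S|+4$ values each.*

**Remark 2.** Exchanging the names of the hypotheses shows that Theorem 2 also covers testing against dependence with equal marginals. For $\mathcal S=\emptyset$, condition (a) is the quantization bound of [7]. Our contribution is the joint characterization with the secrecy constraints.

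**Example 1 (erasures).** Let $X$ be uniform on $\{0,1\}^b$. Under $\mathcal H_0$, Bob sees $X$ erased with probability $q<1$. Under $\mathcal H_j$, Eve sees $X$ erased with probability $q_j$. Take integers $R_K\le R\le b$, set $h=b-R+R_K$, and require $\theta_1=(1-q)R$. Put

$$
F_{j,s}(h)=-\kappa_s\log\big(1-q_j+q_j2^{-h/\kappa_s}\big).
$$

The largest $\epsilon$-achievable equivocations are $F_{j,s}(b)$ for $s<1$, $q_j((1-\epsilon)h+\epsilon b)$ for $s=1$, and $F_{j,s}(h)$ for $s>1$.

Indeed, the exponent forces $I(U;X)=R$, so $H(X|V)\le h$. Restricting $G$ in (2) to erasure channels gives $e_{j,s}\le F_{j,s}(h)$ for $s>1$. All values are attained together if Alice is silent with probability $\max\{\epsilon,1/n\}$ and otherwise sends the first $R$ bits of each sample, $R_K$ of them encrypted.

For $R_K=0$, revealing each whole sample with probability $R/b$ is also optimal for $s=1$. But with $h=1$ and $q_j=1/2$ this quantizer has $e_{j,\infty}\le1/b$, while the optimum is $\log(4/3)$. A Shannon-optimal quantizer can thus lose an unbounded factor in min-entropy.

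**Example 2 (two quantizers are needed in (b)).** Let $X=(A,B)$ be two independent fair bits. Under $\mathcal H_0$, Bob sees $A$, and he sees $B$ erased with probability $1/2$. Eve sees $A$ under $\mathcal H_0$ and $B$ under $\mathcal H_1$. Take $\mathcal S=\{1\}$, $R=1$, $R_K=0$, and

$$
\theta_0=1-h_{\mathrm b}(2/5),\qquad\theta_1=\theta_0+2/5,\qquad\Delta_{0,1}=1/2,\qquad\Delta_{1,1}=1-\theta_1/2 .
$$

Appendix C shows that this tuple is achievable, but that (b) cannot be met with $\sigma'=\sigma''$. In particular, time-sharing within the block cannot replace a random choice between two codes.

**Example 3 (positive cost is needed in (c)).** Let $X$ be a fair bit, let $Y=X$ under $\mathcal H_0$, and let $Z$ be constant. Take $\mathcal S=\{1/2\}$, $R=\theta_1=1$, $R_K=0$, and $0<\theta_0<1/2$. For $\sigma\in\mathcal Q$,

$$
e_{j,1/2}(\sigma)=H_\sigma(X|U)-D_\sigma,\qquad
C(\sigma)=\big[\min\{\theta_0,H_\sigma(X|U)\}-D_\sigma\big]^+ .
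$$

Condition (a) holds with $V=X$. The maximum in (c) is $1-\theta_0$, attained by constant $U$ with $\sigma_X=P_X$. Since $H_\sigma(X|U)\le1-D_\sigma$, zero-cost quantizers give at most $1-2\theta_0$.

Both directions of the proofs use the following properties.

**Lemma 1.**

1. *For fixed alphabets, $e_{j,s}$, $\psi$, and $C$ are continuous in $\sigma$. If $\sigma$ is an $n$-type, restricting (2) and (3) to conditional types changes their values by $o(1)$, uniformly in $\sigma$.*
2. *With $c_\lambda(\sigma)=\min_W\{(1-\lambda)d_0(\sigma,W)+\lambda d_1(\sigma,W)\}$,*
$$
\psi(\sigma)=\max_{\lambda\in[0,1]}\{c_\lambda(\sigma)-(1-\lambda)\theta_0-\lambda\theta_1\}.
$$
3. *Mixing quantizers that have a common $X$-marginal, with the mixing index included in $V$, averages $I(U;X)$, $I(U;X|V)$, $I(U;Y)$, and every $e_{j,s}$.*
4. *Every quantizer can be replaced by one that obeys the stated alphabet bounds, has the same $\sigma_X$ and the same quantities in part 3, and has no larger cost.*

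*Proof:* See Appendix A. ∎

## III. Optimal Coding Scheme

All quantizers in this section obey the alphabet bounds, and the $o(1)$ terms are uniform over them. A *rounding* of $\sigma$ to an $n$-type $\pi$ is an $n$-type with $X$-marginal $\pi$ obtained by rounding the entries of $n\pi\sigma_{U|X}$ up or down. It tends to $\sigma$ when $\pi\to\sigma_X$.

The code consists of polynomially many *components*, and each message carries a header naming its component. A component is specified by an $n$-type $\sigma$ and a threshold $\tau$. It acts on the type class $\mathcal T$ of $\sigma_X$.

**Codebook generation:** Let $r=|\mathcal U||\mathcal X|$. Let $J_1$ and $J_2$ be the least powers of two exceeding $(n+1)^{r+2}2^{nI(V;X)}$ and $(n+1)^{r+2}2^{nI(U;X|V)}$. If $V'$ is constant, take $J_2=1$. Then $J:=J_1J_2=2^{n(I(U;X)+o(1))}$.

Draw $J_1$ words $v^n(\ell_1)$ independently and uniformly from the type class of $\sigma_V$. For each, draw $J_2$ words $u^n(\ell_1,\ell_2)$ independently and uniformly from the conditional type class of $\sigma_{U|V}$. By the type bounds, a given $x^n\in\mathcal T$ fails to have joint type $\sigma$ with some $u^n(\ell_1,\ell_2)$ with probability at most $2e^{-n^2}$. For large $n$ we can therefore fix a codebook, and a suitable pair $(\ell_1,\ell_2)$ for every $x^n\in\mathcal T$.

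**Encoder Alice:** She sends $m=(\ell_1,\ell_2\oplus K)$, using the first $\log J_2$ bits of the key.

**Decoder Bob:** He recovers $u^n(\ell_1,\ell_2)$ and computes its joint type $\hat\pi$ with $y^n$. He declares $\mathcal H_0$ exactly when $D_\sigma+D(\hat\pi\|\sigma_UP_Y)\ge\tau$.

**Analysis of one component:** Let $\alpha(m)$ and $\beta(m)$ be the contributions of the event $\{X^n\in\mathcal T,M=m\}$ to the two error probabilities. Its contribution to the sum in (1) is

$$
\Phi_{j,s}(m)=\sum_{z^n}\Big\|\big(\Pr[X^n=x^n,M=m,Z^n=z^n\mid\mathcal H_j]\big)_{x^n\in\mathcal T}\Big\|_s .
$$

**Lemma 2.** *Let $d^*=\inf\{d_0(\sigma,W):d_1(\sigma,W)<\tau\}$. Every message satisfies*

$$
\alpha(m)\le J^{-1}2^{-nd^*+o(n)},\qquad\beta(m)\le J^{-1}2^{-n\tau+o(n)}, \tag{5}
$$

$$
\Phi_{j,s}(m)\le J^{-1}2^{-ne_{j,s}(\sigma)/\kappa_s+o(n)}\qquad(s>1). \tag{6}
$$

*Moreover,*

$$
\sum_m\Phi_{j,s}(m)\ge2^{-ne_{j,s}(\sigma)/\kappa_s-o(n)}\qquad(s<1). \tag{7}
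$$

*Proof:* At most $2^{nH(X|V)}$ sequences share an index $\ell_1$, and the padded index is uniform and independent of the sources. Hence

$$
\Pr[X^n\in\mathcal T,M=m]\le J_2^{-1}2^{-n(I(V;X)+D_\sigma)}=J^{-1}2^{-nD_\sigma+o(n)} .
$$

Given $(x^n,m,k)$, a conditional type $W$ has probability at most $2^{-nD(W\|P_{Y|X}|\sigma)}$ under $\mathcal H_0$. A joint type $\hat\pi$ has probability at most $2^{-nD(\hat\pi\|\sigma_UP_Y)}$ under $\mathcal H_1$. Summing over the types that cause an error proves (5).

Next fix the conditional type $G$ of $z^n$ given $(v^n(\ell_1),x^n)$. All such pairs $(x^n,z^n)$ have the same probability $p_G$, where

$$
-\tfrac1n\log p_G=H(X)+D_\sigma+H(Z|VX)+D(G\|\Gamma_j|\sigma).
$$

For each $\ell_1$ there are at most $2^{nH(Z|V)}$ possible $z^n$, each with at most $2^{nH(X|VZ)}$ possible $x^n$. For $s>1$, type $G$ thus contributes at most

$$
J_2^{-1}p_G\,2^{n[H(Z|V)+H(X|VZ)/s]}
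=J_2^{-1}2^{-n[I(V;X)+D_\sigma+D(G\|\Gamma_j|\sigma)+H(X|VZ)/\kappa_s]} .
$$

The triangle inequality over $G$ gives (6).

For $s<1$, let $\nu(\ell_1,z^n)$ count the sequences $x^n$ that are assigned to $\ell_1$ and give conditional type $G$. The sum of $\nu$ is at least $2^{n[H(X)+H(Z|VX)]-o(n)}$, and at most $J_12^{nH(Z|V)}$ of its values are nonzero. The mean $\bar\nu$ of the nonzero values is therefore at least $2^{nH(X|VZ)-o(n)}$. By Jensen's inequality,

$$
\sum_m\Phi_{j,s}(m)\ge p_G\sum\nu^{1/s}\ge\Big(p_G\sum\nu\Big)\bar\nu^{\,1/s-1}
\ge2^{-n[D_\sigma+D(G\|\Gamma_j|\sigma)+H(X|VZ)/\kappa_s]-o(n)} .
$$

Optimizing $G$ and using Lemma 1.1 gives (7). ∎

**Shannon equivocation:** Let $\sigma_X=P_X$. Suppose that Alice uses a rounding of $\sigma$ on each typical type class, and that on every other class she uses some component or sends a fixed symbol. Since $M\to X^n\to Z^n$ is a Markov chain,

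$$
H(X^n|MZ^n)=nH(X|Z)-I(X^n;M)+I(M;Z^n).
$$

Only the header and $\ell_1$ carry information about $X^n$, and atypical types have probability $o(1)$. So $I(X^n;M)\le nI_\sigma(V;X)+o(n)$.

Let $V^n$ be the public codeword, or a fixed word if the type is atypical, and let $T$ be uniform on $\{1,\dots,n\}$. Because $Z^n$ is i.i.d., $I(M;Z^n)\ge nI(V_T;Z_T)$. The law of $(V_T,X_T,Z_T)$ tends to $\sigma_{VX}\Gamma_j$. Therefore

$$
\tfrac1nH(X^n|MZ^n,\mathcal H_j)\ge e_{j,1}(\sigma)-o(1). \tag{8}
$$

**Scheme for Theorem 1:** Alice tosses a private coin and stays silent, that is, sends a fixed symbol, with probability $\epsilon_n=\max\{\epsilon,1/n\}$. She is also silent when her type is atypical. On silence Bob declares $\mathcal H_1$. Otherwise they use the component for a rounding of $\sigma$, with threshold $I_\sigma(U;Y)-\eta_n$.

Under $\mathcal H_0$, Bob's statistic tends to $I_\sigma(U;Y)$ in probability. Hence $\alpha_n\le\epsilon+o(1)$ if $\eta_n\to0$ slowly enough. The two rate constraints hold by construction, and the type-II constraint holds by (5). It remains to check the equivocations.

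- For $s=1$, condition on the coin and use (8).
- For $s>1$, silence contributes at most $2^{-nH_{j,s}/\kappa_s}$ to the sum in (1). The other messages are bounded by (6).
- For $s<1$, silence alone contributes at least $\epsilon_n2^{-nH_{j,s}/\kappa_s}$.

These give the three claimed values.

**Scheme for Theorem 2:** A component with type $\sigma$ now uses the threshold $\tau=\theta_1-C(\sigma)$. By (3) and (4), $d^*\ge\theta_0-C(\sigma)$. So (4)–(6) show that each of its messages contributes at most

$$
J^{-1}2^{nC(\sigma)+o(n)} \tag{9}
$$

times the corresponding target, which is $2^{-n\theta_0}$, $2^{-n\theta_1}$, or $2^{-n\Delta_{j,s}/\kappa_s}$ for $s>1$.

The *default encoder* first chooses $\sigma'$ or $\sigma''$, with probabilities $\omega$ and $1-\omega$. On a typical type it uses a rounding of the chosen quantizer. On any other type, and on all types if $1\notin\mathcal S$, it uses a rounding of the quantizer from (a). By uniform continuity, all default components have cost $o(1)$.

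For each pair $(j,s)$ with $s<1$ we add a *rare component*. Its type $\sigma_n$ tends to a maximizer in (c), which exists by Lemma 1. Of its $J$ messages, keep the

$$
J'=\lceil J2^{-nC(\sigma_n)}\rceil\le2^{nR+o(n)}
$$

with the largest $\Phi_{j,s}(m)$, and set $\xi=J2^{-nC(\sigma_n)}/J'\le1$.

With probability $1/n$, Alice tries a uniformly chosen rare component. If $X^n$ has the right type and the resulting message was kept, she sends that message with probability $\xi$. In all other cases she uses the default encoder.

Both rate constraints hold by continuity. For every $(x^n,k)$, a default message is sent with no larger probability than in Lemma 2, so (9) applies to it. For a rare component, the sum of (9) over its messages is multiplied by at most $\xi J'/J=2^{-nC(\sigma_n)}$. Summing over the polynomially many components proves both error constraints and all constraints with $s>1$.

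For $s=1$, condition on Alice's private coins. With probability at least $1-1/n$ she tries no rare component, so (8) and (b) apply.

For $s<1$, by (7) the corresponding rare component contributes at least

$$
2^{-n[C(\sigma_n)+e_{j,s}(\sigma_n)/\kappa_s]-o(n)}
$$

to the sum in (1). The equivocation rate is therefore at least $e_{j,s}(\sigma_n)+\kappa_sC(\sigma_n)-o(1)$, which suffices by (c). ∎

## IV. Converse Proofs of Theorems 1 and 2

Fix a sequence of codes as in Definition 1 and a number $\delta>0$. The law $\mu$ of $(M,K,X^n)$ is the same under both hypotheses.

**Lemma 3.** *There is a finite alphabet $\mathcal V$, depending only on $\delta$ and $|\mathcal X|$, with the following property. Put $N=(n+1)^{|\mathcal V|^2|\mathcal X|}$. The support of $\mu$ splits into a set $\mathcal E_0$ with $\mu(\mathcal E_0)\le e^{-n^2}$ and at most $n^2N$ nonempty cells $\mathcal E_1,\mathcal E_2,\dots$. Each cell has $\mathcal V$-valued label functions*

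$$
v_t(m,x^{t-1}),\qquad v'_t(m,k,x^{t-1}),\qquad u_t=(v_t,v'_t),
$$

*a quantizer $\sigma_i$, and a pmf $\rho_i$ on $\mathcal M_n\times\mathcal K_n$. With $w_i=\mu(\mathcal E_i)$ and $\mu_i=\mu(\cdot\mid\mathcal E_i)$, we have $w_i\rho_i\le\mu_{MK}$. For every $(m,k,x^n)\in\mathcal E_i$, the pair $(u^n,x^n)$ has type $\sigma_i$ and*

$$
\mu_i(m,x^n)\le N\rho_i(m)\,2^{-n(H_{\sigma_i}(X|V)-\delta)}, \tag{10}
$$

$$
\mu_i(m,k,x^n)\le N\rho_i(m,k)\,2^{-n(H_{\sigma_i}(X|U)-\delta)}. \tag{11}
$$

*Proof:* See Appendix B. ∎

We combine the lemma with a counting bound. Suppose that each symbol $b_t$ is a fixed function of $x^{t-1}$. Then, for any joint type $\pi_{BX}$,

$$
\big|\{x^n:(b^n,x^n)\text{ has type }\pi\}\big|\le2^{nH_\pi(X|B)}. \tag{12}
$$

Indeed, $\prod_t\pi(x_t|b_t(x^{t-1}))$ is a pmf on $\mathcal X^n$, with undefined conditionals chosen arbitrarily. It gives each such sequence the mass $2^{-nH_\pi(X|B)}$. The symbol $b_t$ may include the $t$-th letter of a fixed sequence $y^n$ or $z^n$.

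Define $\gamma_i$ by

$$
w_i=2^{-n(D_{\sigma_i}+\gamma_i)} .
$$

A cell lies within one type class of $X^n$, so $\gamma_i\ge0$. Below, single-letter quantities refer to $\sigma_i$. The $o(1)$ terms are uniform in $i$ but may depend on $\delta$.

**Rate:** For each $(m,k)$, cell $i$ contains at most $2^{nH(X|U)}$ sequences by (12). Each triple has $\mu$-mass at most $|\mathcal K_n|^{-1}2^{-n(H(X)+D_{\sigma_i})}$. Thus $w_i\le|\mathcal M_n|2^{-n(I(U;X)+D_{\sigma_i})}$, and

$$
I_{\sigma_i}(U;X)\le R+\gamma_i+o(1). \tag{13}
$$

**Key rate:** By (10) and the same count,

$$
1\le\sum_{(m,k,x^n)\in\mathcal E_i}\mu_i(m,x^n)\le N|\mathcal K_n|\,2^{n(H(X|U)-H(X|V)+\delta)} .
$$

Hence

$$
I_{\sigma_i}(U;X|V)\le R_K+\delta+o(1). \tag{14}
$$

**Error probabilities:** Under $\mathcal H_0$, condition on cell $i$ and on the conditional type $W$ of $Y^n$ given $(u^n,X^n)$. The probability of $W$ is the same at every point of the cell. So $(M,K,X^n)$ still has law $\mu_i$, and $Y^n$ is uniform on its conditional type class. Let $a_i(W)$ be the resulting probability that Bob declares $\mathcal H_0$. Then

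$$
\alpha_n\ge(1-a_i(W))\,2^{-n(\gamma_i+d_0(\sigma_i,W))-o(n)}. \tag{15}
$$

Let $\pi_Y=(\sigma_iW)_Y$, and let $\mathcal A_{m,k}$ be the set of sequences $y^n$ of type $\pi_Y$ with $g_n(m,k,y^n)=\mathcal H_0$. Given $(m,k,y^n)$, at most $2^{nH(X|UY)}$ sequences $x^n$ produce the joint type $\sigma_iW$, by (12). Together with (11), this gives

$$
\begin{aligned}
a_i(W)&\le\sum_{m,k}\rho_i(m,k)\,|\mathcal A_{m,k}|\;2^{n[H(X|UY)-H(X|U)-H(Y|UX)+\delta]+o(n)}\\
&=2^{-n(H(Y|U)-\delta)+o(n)}\sum_{m,k}\rho_i(m,k)\,|\mathcal A_{m,k}| .
\end{aligned}
$$

Under $\mathcal H_1$, $Y^n$ is independent of $(M,K)$. Since $\mu_{MK}\ge w_i\rho_i$,

$$
\begin{aligned}
\beta_n&\ge w_i\sum_{m,k}\rho_i(m,k)\,|\mathcal A_{m,k}|\,2^{-n(H(\pi_Y)+D(\pi_Y\|P_Y))}\\
&\ge a_i(W)\,2^{-n(\gamma_i+d_1(\sigma_i,W)+\delta)-o(n)} .
\end{aligned} \tag{16}
$$

**Equivocation of order $s\ne1$:** Fix $j$. For each $(m,z^n)$, split the vector

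$$
\big(\Pr[X^n=x^n,M=m,Z^n=z^n\mid\mathcal H_j]\big)_{x^n}
$$

into nonnegative parts. There is one part for each cell $i$ and each conditional type $G$ of $Z^n$ given $(v^n,X^n)$, and one further part for $\mathcal E_0$.

The label $v_t$ does not involve the key. So by (12), part $(i,G)$ has at most $2^{nH_{\sigma_iG}(X|VZ)}$ nonzero entries. Its mass, summed over $(m,z^n)$, is

$$
2^{-n[\gamma_i+D_{\sigma_i}+D(G\|\Gamma_j|\sigma_i)+o(1)]}.
$$

By Hölder's inequality, a vector $p$ with at most $L$ nonzero entries satisfies $\|p\|_s\ge L^{-1/\kappa_s}\|p\|_1$ for $s>1$, and the reverse inequality for $s<1$.

For $s>1$, the norm of the whole vector is at least that of any part. Optimizing $G$ and using Lemma 1.1 gives

$$
\Delta_{j,s}\le e_{j,s}(\sigma_i)+\kappa_s\gamma_i+o(1)\qquad\text{for every cell }i. \tag{17}
$$

For $s<1$, we use $\|\sum_{l=1}^{L'}p_l\|_s\le(L')^{1/s}\sum_l\|p_l\|_s$, where the number $L'$ of parts is polynomial in $n$. The parts for $\mathcal E_0$ have norms totalling at most $e^{-n^2}|\mathcal X|^{n(1/s-1)}$. This is negligible, because the sum in (1) is at least 1. Keeping the largest remaining term gives

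$$
\Delta_{j,s}\le e_{j,s}(\sigma_i)+\kappa_s\gamma_i+o(1)\qquad\text{for some cell }i. \tag{18}
$$

**Shannon equivocation:** Revealing $(i,G)$ to Eve lowers her equivocation by $O(\log n)$ at most. Outside $\mathcal E_0$, it leaves her with at most $2^{nH_{\sigma_iG}(X|VZ)}$ candidates. By Chebyshev's inequality, $\sigma_iG$ is within $o(1)$ of $\sigma_i\Gamma_j$ with probability $1-o(1)$ in every cell. Therefore

$$
\Delta_{j,1}\le\sum_{i\ge1}w_i\,e_{j,1}(\sigma_i)+o(1). \tag{19}
$$

Call a cell *heavy* if $w_i\ge2^{-\sqrt n}$. Heavy cells have total mass $1-o(1)$. Each has $\gamma_i\le n^{-1/2}$ and $D_{\sigma_i}\le n^{-1/2}$, so its $X$-marginal is within $o(1)$ of $P_X$.

**Concluding the proof of Theorem 1:** Take $2\delta<1-\epsilon$. Call a heavy cell *good* if, given this cell and $\mathcal H_0$, Bob declares $\mathcal H_0$ with probability at least $\delta$. For large $n$, the good cells have total mass $w\ge1-\epsilon-2\delta$.

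By Chebyshev's inequality, each good cell has a conditional type $W$ with $a_i(W)\ge\delta/2$ and with $\sigma_iW$ within $o(1)$ of $\sigma_iP_{Y|X}$. Then (16) yields

$$
\theta_1\le I_{\sigma_i}(U;Y)+\delta+o(1). \tag{20}
$$

Replace the $X$-marginal of each heavy $\sigma_i$ by $P_X$, keeping the channel from $X$ to $U$. This changes all quantities by $o(1)$. Mix the good quantizers with weights $w_i/w$ as in Lemma 1.3, and call the result $\bar\sigma$. Averaging (13), (14), (17), and (20) gives, up to $\delta+o(1)$,

$$
I_{\bar\sigma}(U;X)\le R,\quad I_{\bar\sigma}(U;X|V)\le R_K,\quad\theta_1\le I_{\bar\sigma}(U;Y),\quad\Delta_{j,s}\le e_{j,s}(\bar\sigma)\ \ (s>1).
$$

Every quantizer with $X$-marginal $P_X$ has $e_{j,1}\le H_{j,1}$. So (19) gives

$$
\Delta_{j,1}\le(1-\epsilon-2\delta)\,e_{j,1}(\bar\sigma)+(\epsilon+2\delta)H_{j,1}+o(1).
$$

Also $\Delta_{j,s}\le H_{j,s}$ for every $s$, because conditioning on $M$ does not increase $H_s$.

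For each $\delta$, choose $n$ so large that the $o(1)$ terms are below $\delta$, and reduce the alphabets of $\bar\sigma$ by Lemma 1.4. The reduced quantizers lie in a compact set that does not depend on $\delta$. By continuity, any limit point as $\delta\to0$ satisfies Theorem 1. ∎

**Concluding the proof of Theorem 2:** For each $i$ and $W$, either $a_i(W)$ or $1-a_i(W)$ is at least $1/2$. Hence (15), (16), and Lemma 1.1 give $-\psi(\sigma_i)\le\gamma_i+\delta+o(1)$. Together with (13) and (17), this shows that every cell satisfies

$$
C(\sigma_i)\le\gamma_i+\delta+o(1). \tag{21}
$$

For (a), take $n$-types $\pi_n\to\pi$. The class of $\pi_n$ has probability at least $2^{-nD(\pi_n\|P_X)-o(n)}$, which is much larger than $\mu(\mathcal E_0)$. There are polynomially many cells, so some cell with $X$-marginal $\pi_n$ has $\gamma_i=o(1)$. By (21), its cost is at most $\delta+o(1)$.

For (b), restrict (19) to the heavy cells, whose costs are at most $\delta+o(1)$. Up to $o(1)$, the pair $(\Delta_{0,1},\Delta_{1,1})$ is dominated by a point in the convex hull of their pairs $(e_{0,1}(\sigma_i),e_{1,1}(\sigma_i))$. Move this point as far as possible in direction $(1,1)$ within the hull. It then is a convex combination of two of the pairs.

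For (c), combine (18) and (21), recalling that $\kappa_s<0$. Some cell satisfies

$$
\Delta_{j,s}\le e_{j,s}(\sigma_i)-|\kappa_s|\,C(\sigma_i)+|\kappa_s|\delta+o(1).
$$

All the selected quantizers obey (14). As before, choose $n$ large for each $\delta$, reduce the alphabets by Lemma 1.4, and let $\delta\to0$ along a subsequence on which the quantizers and the mixing weight converge. The limits lie in $\mathcal Q$ and satisfy (a), (b), and (c). ∎

## V. Conclusion

For testing against independence with finite alphabets over a noiseless link, we determined the trade-off among the message rate, the key rate, the error exponents, and any finite set of Rényi equivocations under both hypotheses. With a fixed type-I error level, tolerating more false alarms improves only the Shannon equivocation. With exponentially small type-I error, random choices between quantizers and exponentially rare quantizers can both be necessary.

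Noisy links and testing against conditional independence are not covered. The latter generally calls for binning, which our counting argument does not capture.

## Appendix A: Proof of Lemma 1

*Part 1.* Because of the support restrictions, and because $P_X$ and $P_Y$ are positive, the objectives in (2) and (3) are continuous functions of $\sigma G$ and $\sigma W$ on compact sets. The channels range over compact sets that do not depend on $\sigma$, so the minima are continuous. If $\sigma$ is an $n$-type, rounding $\sigma_{VX}G$ or $\sigma W$ to an $n$-type with the same input marginal moves each entry by at most $1/n$ and preserves zeros. Uniform continuity gives the second claim.

*Part 2.* Write the maximum in (3) as a maximum over $\lambda\in[0,1]$. The objective is continuous, convex in $W$, and affine in $\lambda$. The minimax theorem allows the two optimizations to be exchanged.

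*Part 3.* The minimization in (2) separates over the values of $V$. So, apart from the term in $D_\sigma$, $e_{j,s}(\sigma)$ is an average of a fixed function of $\sigma_{X|V=v}$. The quantities $e_{j,1}$, $H(X|V)$, $H(X|U)$, and $H(Y|U)$ are likewise averages of functions of $\sigma_{X|V=v}$ or $\sigma_{X|U=u}$. The claim follows.

*Part 4.* Fix a maximizing $\lambda$ in part 2. The minimization defining $c_\lambda$ separates over $u$, so $c_\lambda-D_\sigma$ is an average of a function of $\sigma_{X|U=u}$.

First keep the pmfs $\sigma_{V'X|V=v}$ fixed and change $\sigma_V$. Preserving $\sigma_X$, $H(X|V)$, $H(X|U)$, $H(Y|U)$, $c_\lambda$, and all $e_{j,s}$ means preserving $|\mathcal X|+2|\mathcal S|+3$ averages. By Carathéodory's theorem, $|\mathcal X|+2|\mathcal S|+4$ values of $V$ suffice.

Then, for each $v$, change $\sigma_{V'|V=v}$ while preserving $\sigma_{X|V=v}$ and the contributions of $v$ to $H(X|U)$, $H(Y|U)$, and $c_\lambda$. This needs at most $|\mathcal X|+3$ values. By part 2, $\psi$ has not decreased, so the cost has not increased. ∎

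## Appendix B: Proof of Lemma 3

Choose an integer $L$ with $1+|\mathcal X|/L\le2^\delta$. To each pmf $p$ on $\mathcal X$ assign the pmf $\hat p$ proportional to $\lceil Lp(\cdot)\rceil$. The pmfs $\hat p$ form a finite set $\mathcal V$, and $p\le2^\delta\hat p$.

Let $\mathcal B_1$ be the support of $\mu$. Given a nonempty $\mathcal B_i$, put $\bar\mu=\mu(\cdot\mid\mathcal B_i)$ and $\rho_i=\bar\mu_{MK}$. Let $v_t$ be the element of $\mathcal V$ assigned to $\bar\mu(X_t=\cdot\mid m,x^{t-1})$. Let $v'_t$ be the one assigned to $\bar\mu(X_t=\cdot\mid m,k,x^{t-1})$. On null conditioning events the labels are arbitrary.

The pair $(u^n,x^n)$ has at most $N$ possible types. Let $\sigma_i$ be a most probable one under $\bar\mu$, let $\mathcal E_i$ be the subset of $\mathcal B_i$ where it occurs, and put $\mathcal B_{i+1}=\mathcal B_i\setminus\mathcal E_i$. Then $\bar\mu(\mathcal E_i)\ge1/N$, so $\mu_i\le N\bar\mu$. Also $w_i\rho_i\le\mu(\mathcal B_i)\rho_i\le\mu_{MK}$.

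On $\mathcal E_i$, the chain rule and Gibbs' inequality give

$$
\bar\mu(x^n|m)\le2^{n\delta}\prod_tv_t(x_t)
=2^{n\delta+n\sum_{v,x}\sigma_i(v,x)\log v(x)}
\le2^{-n(H_{\sigma_i}(X|V)-\delta)} .
$$

This proves (10). The same computation with $v'_t$, together with $H(X|V')\ge H(X|U)$, proves (11).

Stop after $n^2N$ steps, or earlier if nothing remains. The remaining set $\mathcal E_0$ has mass at most $(1-1/N)^{n^2N}\le e^{-n^2}$. ∎

## Appendix C: Details for Example 2

*Achievability.* Alice chooses one of two codes with a fair coin and announces her choice.

In the first code she sends $\lceil n\theta_1\rceil$ bits of $A^n$, and Bob accepts $\mathcal H_0$ if they match his own. Then $\alpha_n=0$ and $\beta_n\le2^{-n\theta_1}$. The equivocation rates are $(1,1-\theta_1)$.

In the second code she sends $B^n$. Bob accepts if at least $2n/5$ of his copies are unerased and all of these match. The type-I exponent is $\theta_0$, and the type-II exponent is $\min_{r\ge2/5}\{1-h_{\mathrm b}(r)+r\}=\theta_1$. The equivocation rates are $(0,1)$.

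Averaging the two codes gives the stated tuple.

*One quantizer does not suffice.* Suppose that $\sigma\in\mathcal Q$ has $\sigma_X=P_X$ and meets both thresholds. Since $R_K=0$, we have $H(X|VZ)=H(X|UZ)$. So

$$
I(U;B|A)\le\tfrac12,\qquad I(U;A)\le I(U;A|B)\le\tfrac12\theta_1 .
$$

Put $\iota=\log(2\sigma(B|U,A))$, so that $\mathbb E\iota=I(U;B|A)$. Let $W$ leave $B$ unerased with probability $r=r(U,A,B)$. Then $d_0=\mathbb E[1-h_{\mathrm b}(r)]$. Applying convexity to the erasure term gives

$$
d_1\le I(U;A)+\mathbb E[1-h_{\mathrm b}(r)+r\iota].
$$

Optimizing $r$ pointwise yields $c_\lambda(\sigma)\le\lambda I(U;A)+\mathbb E\,\phi(\lambda\iota)$, where

$$
\phi(t)=\min_r\{1-h_{\mathrm b}(r)+rt\}=\frac t2-\log\cosh\frac{t\ln2}{2}.
$$

We claim that $\mathbb E\min\{\iota^2,1\}\ge\mathbb E\iota$. Condition on $(U,A)$, and let $p\le1/2$ be the smaller posterior probability of $B$.

- If $p\le1/4$, then $\mathbb E\iota-\mathbb E\min\{\iota^2,1\}\le-(1-p)\log(1-p)-2p\le p\log e-2p\le0$.
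- If $p>1/4$, then $|\iota|\le1$ and $1=\mathbb E2^{-\iota}\le1-(\ln2)\mathbb E\iota+(\ln2)^2\mathbb E\iota^2$. So $\mathbb E\iota\le\mathbb E\iota^2$.

The function $t\mapsto\log\cosh\sqrt t$ is increasing, concave, and zero at the origin. Hence $\log\cosh(c\iota)\ge\min\{\iota^2,1\}\log\cosh c$ for every $c\ge0$. With the claim, this gives $\mathbb E\phi(\lambda\iota)\le\phi(\lambda)\mathbb E\iota$. Since $\phi(\lambda)\ge0$,

$$
c_\lambda(\sigma)\le\tfrac12\lambda\theta_1+\tfrac12\phi(\lambda).
$$

Both $\lambda\theta_1$ and $\phi(\lambda)$ are at most $(1-\lambda)\theta_0+\lambda\theta_1$. For $\phi(\lambda)$, this follows by taking $r=2/5$. The first inequality is strict for $\lambda<1$. The second is strict for $\lambda=1$, where the unique minimizer is $r=1/3$. By Lemma 1.2, $\psi(\sigma)<0$, so $\sigma$ has positive cost. ∎
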